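# Matching the moments of Dirichlet warping processes with logistic-normal weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warping functions can be simulated from Dirichlet weights, or by exponentiating and normalizing a Gaussian process. We ask whether the second construction can be tuned to have the first two moments of the first. For pointwise moments it can: a time-changed Brownian motion yields exactly any target mean, together with any feasible standard deviation that is concave in that mean. For covariances it cannot in general. For every concentration parameter, there are Dirichlet distributions whose mean and covariance are shared by no logistic-normal distribution. This happens whenever the cells are small and their masses are not asymptotically equal. The result separates two simulation algorithms whose limiting moments coincide.

## 1. Introduction

In functional data analysis, phase variation is described by random elements of
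$$\Gamma=\{\gamma:[0,1]\to[0,1] \mid \gamma(0)=0,\ \gamma(1)=1,\ \gamma \text{ continuous and strictly increasing}\}.$$
Le Méhauté, Coeurjolly and Descary [9] compare three ways of simulating such a warping process $w$. Their criteria are (C1), a prescribed pointwise mean $\varphi$, and (C2), control of the pointwise variance.

Two of the methods, the BK Algorithm of Bharath and Kurtek [4] and the CDF Algorithm of [9], interpolate Dirichlet weights. Their mean tends to $\varphi$ and their variance to $\varphi(1-\varphi)/(1+\theta)$, where $\theta$ is a concentration parameter. The third, the MZW Algorithm of Ma, Zhou and Wu [11], takes $w'\propto e^X$. For Gaussian $X$, this is the logistic Gaussian process of density estimation [10]. Its Fréchet moments are explicit, but the experiments of [9] show a persistent pointwise bias.

This leaves open whether the difference lies in the tuning or in the model. *Can Gaussian noise be chosen so that the MZW construction has the same first two moments as the Dirichlet ones?*

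Earlier work does not seem to decide this. Neutral-to-the-right priors allow flexible mean and variance functions [14, 15], but their paths jump. General constraints on the second moment of a random distribution function appear, in copula language, in [7]. Logistic-normal approximations of the Dirichlet distribution are obtained by Kullback–Leibler projection [1] or by Laplace's method [12], and do not match moments on the simplex. Those moments are delicate even for two cells [13]. The logistic-normal family is usually regarded as having the richer covariance structure. We are not aware of a result on whether it contains that of the Dirichlet family.

We prove that (i) the pointwise mean and variance can always be matched exactly, and (ii) the covariance of the weights cannot be matched on a fine grid unless the cell masses are nearly equal. Section 2 describes the constructions, Section 3 states the results, and Section 4 applies them to the BK and CDF Algorithms. Proofs are in Appendices A–D.

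## 2. Warping process simulation

Fix a partition of $[0,1]$ into $n\ge2$ cells, and let $m=(m_1,\dots,m_n)$ be the increments of $\varphi$ over these cells. We write $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices, and $\mathbf 1=(1,\dots,1)^\top$.

### 2.1. Dirichlet weights (BK and CDF Algorithms)

Let $D\sim\operatorname{Dirichlet}(\theta m)$ and $\rho=\theta/(1+\theta)$. Then $\mathbb ED=m$ and
$$\operatorname{Cov}(D)=L^*/\theta,\qquad L^*=\rho\,(\operatorname{diag}(m)-mm^\top).$$
The BK Algorithm draws independent uniform knots. Given the knots, its increments have the law of $D$. The CDF Algorithm draws its knots from $\varphi$ and, independently, weights with the law of $D$ for $m=\mathbf 1/n$. Given the knots, its path is linear in the weights.

### 2.2. Logistic-normal weights (MZW Algorithm)

For $x\in\mathbb R^n$, set
$$\Lambda(x)=\log\sum_i e^{x_i},\qquad p=\nabla\Lambda,\qquad g=\nabla^2\Lambda=\operatorname{diag}(p)-pp^\top .$$
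A *logistic-normal vector* is $p(b+X)$, where $b\in\mathbb R^n$ and $X\sim\mathcal N(0,K)$, with $K\succeq0$ possibly singular. It is the vector of increments of an MZW process whose Gaussian noise is constant on each cell. Define
$$G(K)=\min_b\{\mathbb E\Lambda(b+X)-b\cdot m\}.$$
The minimizer $b_K$ gives the vector $P_K=p(b_K+X)$, which has mean $m$. This is the share inversion of discrete choice theory [3]. Every logistic-normal vector with mean $m$ is of this form (Lemma A.1). Put
$$L(K)=\mathbb E\,g(b_K+X)=\operatorname{diag}(m)-mm^\top-\operatorname{Cov}(P_K).$$
We call $P_K$ a *twin* of $D$ if it has the covariance of $D$, that is, if $L(K)=L^*$.

### 2.3. A Brownian version of the MZW Algorithm

Call $v:[0,1]\to[0,\infty)$ *admissible* if $\sqrt v$ is concave, $v(0)=v(1)=0$, and $v(u)<u(1-u)$ on $(0,1)$. The function $u(1-u)/(1+\theta)$ is admissible.

> **Brownian MZW Algorithm.** The inputs are $n\ge2$, $\varphi\in\Gamma$ and an admissible $v$. Let $m=\mathbf 1/n$, $u_j=j/n$ and $a_j=u_j(1-u_j)-v(u_j)$. Let $y_j\in\mathbb R^n$ be the indicator of $\{j+1,\dots,n\}$.
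>
> 1. *Calibration.* With $K_\lambda=\sum_{j=1}^{n-1}\lambda_jy_jy_j^\top$, maximize $G(K_\lambda)-\frac12\sum_j\lambda_ja_j$ over $\lambda\in[0,\infty)^{n-1}$.
> 2. *Construction of the weights.* Draw $P_{K_\lambda}$. Its noise is a Gaussian random walk with step variances $\lambda_j$.
> 3. *Linear interpolation.* Interpolate the cumulative weights at the points $u_j$, and compose with $\varphi$. Call the result $w_n$.

Step 1 is a concave problem and has a solution (Lemmas A.3 and A.4).

## 3. Properties of simulated warping functions

We begin with the pointwise moments.

**Theorem 3.1.** *Let $\varphi\in\Gamma$ and let $v$ be admissible.*

*(i) For every $n\geq 2$, $\mathbb Ew_n(t)=\varphi(t)$ for all $t$, and $\operatorname{Var}w_n(t)=v(\varphi(t))$ whenever $\varphi(t)\in\{u_0,\dots,u_n\}$.*

*(ii) Let $B$ be a two-sided Brownian motion. There exist a nondecreasing $\tau:(0,1)\to\mathbb R$ and a locally bounded Borel $h:(0,1)\to\mathbb R$ such that $Z=\int_0^1e^{h(u)+B(\tau(u))}\,du$ is almost surely finite and the process*
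$$w(t)=\frac1Z\int_0^{\varphi(t)}e^{h(u)+B(\tau(u))}\,du$$
*satisfies $\mathbb Ew(t)=\varphi(t)$ and $\operatorname{Var}w(t)=v(\varphi(t))$ for all $t\in[0,1]$.*

We make three comments. First, the paths of $w$ lie in $\Gamma$, and they are absolutely continuous when $\varphi$ is. The limiting mean and variance of the BK and CDF Algorithms are thus attained exactly by an absolutely continuous logistic Gaussian process.

Second, every process in $\Gamma$ with mean $\varphi$ has variance below $\varphi(1-\varphi)$ on $(0,1)$. The theorem therefore covers every concave standard deviation that any warping process can have.

Third, the Dirichlet variance requires leaving the bounded setting of [9]. Suppose $dw\propto e^X d\varphi$, where the Gaussian process $X$ has bounded mean and variance. Jensen's and Minkowski's inequalities then give $\mathbb Ew(t)^2=O(\varphi(t)^2)$, whereas the target variance is of order $\varphi(t)$ near $0$.

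We turn to covariances. Define the smallest relative error
$$\Delta_\theta(m)=\inf_{K\succeq0}\ \sup_{y\notin\mathbb R\mathbf 1}\left|\frac{\operatorname{Var}(y\cdot P_K)}{\operatorname{Var}(y\cdot D)}-1\right|.$$
For $\delta>0$, call $m$ *$\delta$-uneven* if $\max_im_i\le n^{-\delta}$ and, for some $x>0$,
$$\sum_{i:\,m_i\le x}m_i\ge\delta\qquad\text{and}\qquad\sum_{i:\,m_i\ge(1+\delta)x}m_i\ge\delta .$$

**Theorem 3.2.** *Let $\theta>0$.*

*(i) If $m=\mathbf 1/n$, then $D$ has a twin.*

*(ii) $\Delta_\theta(m)\to0$ as $\max_im_i\to0$.*

*(iii) For every $\delta>0$ there are $c>0$ and $n_0$, depending only on $\theta$ and $\delta$, such that every $\delta$-uneven $m$ with $n\ge n_0$ satisfies*
$$\Delta_\theta(m)\ge c\,(\log n)^{-9}.$$
*In particular, no logistic-normal distribution has the mean and covariance of $\operatorname{Dirichlet}(\theta m)$.*

The failure in (iii) is not due to a shortage of parameters. The matrix $K$ has as many effective parameters as there are covariances to match. The obstruction is the constraint $K\succeq 0$.

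The proof starts from independent noise, tuned so that each weight has the right variance. The weights then approach normalized stable weights, as in the random energy model [2]. Cells of different masses deviate differently from this limit, which inflates the variance of some sums of weights by at least a multiple of $(\log n)^{-4}$. Removing this excess would require more negative correlation than a covariance matrix allows. The concavity of $G$ makes this argument rigorous for all $K$ at once.

## 4. Application to the BK and CDF Algorithms

**Corollary 4.1.** *Let $\theta>0$.*

*(i) For every $n\geq2$, the weights of the CDF Algorithm can be replaced by logistic-normal weights without changing the mean or the covariance function of the process.*

*(ii) Suppose $\varphi$ is absolutely continuous and $\varphi'$ lies between two positive constants. With probability tending to one as the number of knots grows, the conditional law of the BK increments given the knots has no twin. This includes the case where $\varphi$ is the identity.*

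*(iii) Suppose $\varphi$ is Lipschitz with $\varphi'>0$ almost everywhere, and take the regular grid with $n$ cells. If $\varphi$ is the identity, a twin exists for every $n$. Otherwise, there is none for large $n$.*

Statement (iii) covers the four targets simulated in [9]. In practice, to imitate Dirichlet covariances with Gaussian noise, one should choose cells of equal mass under $\varphi$.

## 5. Conclusion and perspectives

Criteria (C1) and (C2) can be met exactly within the logistic Gaussian model. Covariances are more rigid, and they distinguish the BK weights from the CDF weights.

The negative result concerns logistic-normal increments, hence noise that is constant on cells. If the $m_i$ are rational, one can subdivide into cells of equal mass and sum the weights of a twin. This matches the covariance, but the sums are no longer logistic-normal.

Our $n_0$ is not explicit, and we do not claim that the exponent $9$ is sharp. We leave open the smallest dimension in which a twin can fail to exist, and the uniqueness and regularity of the clock $\tau$.

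## Appendix A. Auxiliary lemmas

**Lemma A.1.** *The minimizer $b_K$ exists and is unique modulo $\mathbb R\mathbf 1$. It is characterized by $\mathbb Ep(b_K+X)=m$. The maps $G$ and $L$ are continuous. Along a segment $K+sH$ of positive semidefinite matrices, $G$ is $C^1$ with derivative $\frac12\langle L(K+sH),H\rangle$.*

*Proof.* Modulo $\mathbb R\mathbf 1$, the objective is strictly convex. By Jensen's inequality it dominates the coercive function $\Lambda(b)-b\cdot m$. Its gradient is $\mathbb Ep(b+X)-m$. This gives existence, uniqueness and the characterization, and continuity follows by compactness.

For positive definite matrices, the heat equation gives $\partial_s\mathbb E\Lambda=\frac12\mathbb E\langle g,H\rangle$. The implicit function theorem then shows that $G$ is smooth, with the stated derivative. The integrated formula extends to singular matrices by continuity. ∎

**Lemma A.2.** *Write $P=P_K$. If $X=X'+X''$ with independent centered Gaussian terms and $\operatorname{Cov}(X')=K'$, then $\mathbb E[X'P^\top]=K'L(K)$. Moreover,*
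$$\mathbb E[X_iP_i]\le m_i\sqrt{2K_{ii}\log(1/m_i)}.$$

*Proof.* The identity is Gaussian integration by parts. For $t>0$, Jensen's inequality gives
$$\exp\big(t\,\mathbb E[X_iP_i]/m_i\big)\le\mathbb E[e^{tX_i}P_i]/m_i\le e^{t^2K_{ii}/2}/m_i.$$
It remains to optimize over $t$. ∎

**Lemma A.3.** *Let $y_1,\dots,y_k\in\mathbb R^n$, $a_1,\dots,a_k>0$ and $K_\lambda=\sum_j\lambda_jy_jy_j^\top$. Then $G(K_\lambda)-\frac12\sum_j\lambda_ja_j$ attains its maximum on $[0,\infty)^k$. At a maximizer, $y_j^\top L(K_\lambda)y_j\le a_j$, with equality if $\lambda_j>0$.*

*Proof.* We have $G(K_\lambda)\le G(0)+\mathbb E\max_iX_i\le G(0)+C(\sum_j\lambda_j)^{1/2}$, so the maximum is attained. The first-order conditions follow from Lemma A.1. ∎

The next lemma rests on a Brascamp–Lieb inequality [5] with a matrix weight. We follow the $L^2$ method of Cordero-Erausquin [6].

**Lemma A.4.** *The function $G$ is concave. For all $K,K'\succeq0$, $t\ge0$ and $y\in[-1,1]^n$,*
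$$G(K')\le G(K)+\tfrac12\langle L(K),K'-K\rangle,\tag{A.1}$$
$$G(K+t\,yy^\top)\ge G(K)+\tfrac t2\,y^\top L(K)y-\tfrac{t^2}4.\tag{A.2}$$

*Proof.* By continuity we may take $K$ positive definite. Expectations are over $x=b_K+X$, whose density we call $\gamma$. Let $\mathcal H$ be the Hilbert space of maps $u:\mathbb R^n\to\mathbb R^n/\mathbb R\mathbf 1$ with $\|u\|^2=\mathbb E[u^\top gu]<\infty$.

*Step 1: the second derivative.* The derivatives of $\Lambda$ are the cumulants of the basis vector $e_T$, where $T\sim p$. With $Y=e_T-p$, a symmetric $H$ and $\psi\in\mathbb R^n$, this gives
$$\big(\tfrac12\langle H,\nabla^2\rangle+\psi\cdot\nabla\big)^2\Lambda=\operatorname{Var}_p\big(\tfrac12Y^\top HY+\psi\cdot Y\big)-\tfrac12\operatorname{tr}(HgHg).$$
The second derivative of $G(K+sH)$ at $s=0$ is the minimum over $\psi$ of the expectation of this expression. Up to a term not depending on $T$, $\frac12Y^\top HY=\frac12H_{TT}-(Hp)_T$. Hence
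$$G''=\min_{\psi\in\mathbb R^n}\|Hp-\psi\|^2-\tfrac12\mathbb E\operatorname{tr}(HgHg).\tag{A.3}$$
For $H=yy^\top$, the trace equals $(y^\top gy)^2\le1$. So $G''\ge-\frac12$, which proves (A.2). It remains to show that (A.3) is nonpositive.

*Step 2: a dense set of test functions.* For smooth compactly supported $u$, put
$$\xi_{ik}=\partial_iu_k-\sum_lp_l\,\partial_iu_l,\qquad (Au)_k=-\frac1{\gamma p_k}\sum_i\partial_i(\gamma p_k\xi_{ik}).$$
Then $\sum_kp_k(Au)_k=0$, and for smooth $f$,
$$(Au,f)_{\mathcal H}=\mathbb E\sum_{i,k}p_k\,\xi_{ik}\,\partial_if_k.$$
Suppose $f\in\mathcal H$ is orthogonal to every $Au$. The operator $A$ is minus the Laplacian plus lower-order terms with smooth coefficients, so $f$ is smooth by elliptic regularity. Testing with $u=\chi^2f$, for a cutoff function $\chi$, gives
$$\sum_i\|\partial_i(\chi f)\|^2=\sum_i\|f\,\partial_i\chi\|^2.$$
Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ shows that $f$ is constant. The maps $Au$ are therefore dense in the orthogonal complement of the constants.

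*Step 3: Bochner's identity.* For a matrix $M$, let $|M|_p^2=\sum_{i,k}p_ip_kM_{ik}^2$. Let $\hat M$ be obtained by centering $M$ under $p$ in both indices. Then $|\hat H|_p^2=\operatorname{tr}(HgHg)$. Let $\xi^s$ be the symmetric part of $\hat\xi$.

The Hessian of $-\log(\gamma p_k)$ is $K^{-1}+g\succeq g$. Integrating by parts twice against $\gamma p_k$ and summing over $k$ gives
$$\|Au\|^2\ge\mathbb E\sum_kp_k\Big(\sum_{i,j}\partial_j\xi_{ik}\,\partial_i\xi_{jk}+\xi_{\cdot k}^\top g\,\xi_{\cdot k}\Big).$$
We have $\partial_j\xi_{ik}=a_{ijk}-p_j\xi_{ij}$, where $a_{ijk}=\partial_{ij}u_k-\sum_lp_l\partial_{ij}u_l$ is symmetric in $(i,j)$ and centered in $k$. The first term thus contributes at least
$$\sum_{i,j}p_ip_j\,\xi_{ij}\xi_{ji}=\sum_{i,j}p_ip_j\,\hat\xi_{ij}\hat\xi_{ji}.$$
The second term contributes $|\hat\xi|_p^2$. Hence $\|Au\|^2\ge2\,\mathbb E|\xi^s|_p^2$.

Finally, $\partial_i(Hp)_k=p_i(H_{ik}-(Hp)_k)$. Therefore
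$$(Au,Hp)_{\mathcal H}=\mathbb E\sum_{i,k}p_ip_k\,\xi^s_{ik}\hat H_{ik}\le\|Au\|\,\big(\tfrac12\mathbb E\operatorname{tr}(HgHg)\big)^{1/2}.$$
By Step 2, (A.3) is nonpositive. Thus $G$ is concave, and (A.1) follows from Lemma A.1. ∎

## Appendix B. Proof of Theorem 3.1

Since $\varphi$ enters only by composition, we take it to be the identity.

### B.1. Proof of (i)

The weights have mean $1/n$, so $\mathbb Ew_n(u)=u$. Also,
$$y_j^\top L(K_\lambda)y_j=\mathbb E\big[w_n(u_j)(1-w_n(u_j))\big].$$
Lemma A.3 then gives $\operatorname{Var}w_n(u_j)\ge v(u_j)$, with equality if $\lambda_j>0$. Call these knots, together with $0$ and $1$, active.

If $\lambda_j=0$, then $P_j/P_{j+1}$ is deterministic. It equals $1$ because the two means agree. So $w_n$ is affine between consecutive active knots, and its standard deviation is convex there. This standard deviation agrees with the concave function $\sqrt v$ at both ends, so it is at most $\sqrt v$ in between. Equality therefore holds at every knot. ∎

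### B.2. Proof of (ii)

Let $n\geq 4$ run through the powers of $2$.

*Step 1: the clocks are locally bounded.* Fix $[a,b]\subset(0,1)$. Let $X'$ be the part of the random walk formed by the steps with $u_j\in[a,b]$, and let $\Sigma$ be the sum of their variances. By Lemma A.2 and the reflection principle,
$$\Sigma\min_{u\in[a,b]}\{u(1-u)-v(u)\}\le\mathbb E[X'\cdot P]\le\mathbb E\max_iX'_i\le\sqrt\Sigma .$$
Hence $\Sigma$ is bounded in $n$.

Let $\tau_n$ be the step function with jumps $\lambda_j$ at $u_j$ and $\tau_n(1/2)=0$. By Helly's theorem, $\tau_n\to\tau$ pointwise on $(0,1)$ along a subsequence. With a single Brownian motion $B$ and step functions $h_n$, we can write
$$w_n(u)=\frac{I_n(0,u)}{Z_n},\qquad I_n(a,b)=\int_a^be^{h_n+B\circ\tau_n},\qquad Z_n=I_n(0,1).$$
We normalize $h_n$ by $\int_{1/4}^{3/4}e^{h_n}=1$. The mean constraint reads
$$e^{-h_n(u)}=\mathbb E\big[e^{B(\tau_n(u))}/Z_n\big].\tag{B.1}$$

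*Step 2: convergence of $h_n$.* On any compact subinterval of $(0,1)$, all the functions $|B\circ\tau_n|$ are bounded by one random variable with all exponential moments. Let $M$ be such a bound on $[1/4,3/4]$. Then
$$1/Z_n\le e^M,\qquad \mathbb E[e^M/Z_n]\ge\mathbb E[w_n(3/4)-w_n(1/4)]=1/2.$$
Along a further subsequence, $1/Z_n$ converges weakly in $L^2$ to some $Y\ge0$ that is not almost surely zero.

By (B.1), the functions $h_n$ are locally uniformly bounded. They converge pointwise to $h=-\log\mathbb E[Ye^{B\circ\tau}]$. So for $0<a<b<1$, almost surely and in $L^2$,
$$I_n(a,b)\to I(a,b):=\int_a^be^{h+B\circ\tau}.$$

*Step 3: no mass escapes at the endpoints.* The variables $I_n(a,b)/Z_n$ are at most $1$ and have mean $b-a$. Passing to the weak limit gives $YI(a,b)\le1$ and $\mathbb E[YI(a,b)]=b-a$.

Let $a\downarrow0$ and $b\uparrow1$. The increasing limit of $YI(a,b)$ is at most $1$ and has mean $1$, so it equals $1$ almost surely. Hence $Z=I(0,1)=1/Y$ is finite, and $\mathbb Ew(u)=u$.

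By Fatou's lemma, $\limsup1/Z_n\le Y$ almost surely. Domination by $e^M$ and convergence of the means then give $1/Z_n\to Y$ in $L^1$. Thus $w_n(u)-w_n(a)\to w(u)-w(a)$ in probability for $0<a<u<1$.

Since $\mathbb Ew_n(a)=\mathbb Ew(a)=a$ is arbitrarily small, $w_n(u)\to w(u)$ in $L^1$. By (i), $\operatorname{Var}w(u)=v(u)$ at dyadic points, and hence everywhere by continuity. ∎

## Appendix C. Proof of Theorem 3.2

For (i), take $K=\sigma^2I$. By exchangeability, $L(K)$ is a multiple of $\operatorname{diag}(m)-mm^\top$. The factor is continuous in $\sigma$, equals $1$ at $\sigma=0$, and tends to $0$ as $\sigma\to\infty$. It therefore takes the value $\rho$.

For (ii) and (iii), we work along an arbitrary sequence of vectors $m$ with $\max_im_i\to0$. All $o(1)$ terms are uniform in the cell index. Constants depend only on $\theta$, and on $\delta$ in Sections C.5 and C.6.

### C.1. Independent noise

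Apply Lemma A.3 to the basis vectors, with $a_i=\rho m_i(1-m_i)$. We obtain $K_0=\operatorname{diag}(\sigma_i^2)$ and $L_0=L(K_0)$ such that $(L_0)_{ii}\le L^*_{ii}$, with equality if $\sigma_i>0$. Lemma A.2 gives
$$\sigma_i^2\le C\log(1/m_i).\tag{C.1}$$

Write $P=P_{K_0}$ and $\mu=b_{K_0}$. Set $\zeta_i=W_i-\mu_i-X_i$, where the $W_i$ have density $e^{w-e^w}$ and are independent of each other and of $X$. Let $\eta_i$ be the density of $\zeta_i$, and define
$$F_i(z)=\int_{-\infty}^z\eta_i,\quad r_i=\frac{\eta_i}{1-F_i},\quad \beta_i=(\log\eta_i)',\quad r=\sum_ir_i,\quad S=\prod_i(1-F_i)=e^{-\Psi}.$$
Thus $\Psi'=r$. Adding a common constant to the $\mu_i$, we arrange that $\Psi(0)=1$.

With $Y_i=e^{\mu_i+X_i}$, we have $1-F_i(z)=\mathbb Ee^{-e^zY_i}$. We use the usual Laplace representation for normalized independent weights [8], namely $x^{-k}=\int e^{kz-e^zx}dz$ for $k=1,2$. It gives
$$m_i=\int r_iS,\qquad \mathbb E[P_iP_j]=\int r_ir_jS\quad(i\ne j).\tag{C.2}$$
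So $q_i=r_iS/m_i$ is a probability density, and $(\log q_i)'=\beta_i-(r-r_i)$. Since $(L_0)_{ii}=\sum_{j\ne i}\mathbb E[P_iP_j]$ and $\int q_i'=0$,
$$\int\beta_iq_i=(L_0)_{ii}/m_i\le\rho(1-m_i),\quad\text{with equality if }\sigma_i>0.\tag{C.3}$$

The density $\eta_i$ is log-concave, so $\beta_i$ decreases and $r_i$ increases. Moreover $e^{-z}r_i(z)=\mathbb E[Y_ie^{-e^zY_i}]/\mathbb Ee^{-e^zY_i}$ is nonincreasing. Consequently,
$$0\le r_i'\le r_i,\qquad -r_i\le\beta_i=r_i'/r_i-r_i\le1.\tag{C.4}$$

### C.2. Tightness

Define $z^*$ by $\Psi(z^*)=\frac12\log(1/\max_jm_j)$. Since $m_i\ge F_i(z^*)S(z^*)$, and since $\beta_i\le1$,
$$\eta_i\le F_i\le\sqrt{m_i}\quad\text{on }(-\infty,z^*].$$
We claim that $\beta_i\ge\kappa$ on this half-line, for a constant $\kappa>0$.

We have $F_i(-\mu_i)\ge(1-e^{-1})/2$, so $d=-\mu_i-z^*$ is eventually positive. Put $\ell=-\log\eta_i(z^*)\ge\frac12\log(1/m_i)$. By (C.1), $\sigma_i^2\le C\ell$. The tail bound
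$$e^{-\ell}\le F_i(z^*)\le e^{-d/2}+e^{-d^2/(8\sigma_i^2)}$$
then yields $d\le C\ell$. Also $\eta_i(-\mu_i)\ge c/(1+\sigma_i)$. By concavity of $\log\eta_i$,
$$\beta_i(z^*)\ge\frac{\ell-\log(C(1+\sigma_i))}{d}\ge\kappa,$$
which proves the claim.

It follows that $\kappa r\le r'\le r$ on $(-\infty,z^*]$, and by integration $\kappa\Psi\le r\le\Psi$ there. Hence $z^*\to\infty$, $r(z)\le e^{\kappa z}$ for $z\le0$, and $r(z)\ge\kappa e^{\kappa z}$ on $[0,z^*]$.

Since $r_i=o(1)$ on $(-\infty,z^*]$ and $r-r_i$ increases, there is a constant $z_1$ with the following property. The function $(\log q_i)'$ is at least $\kappa/2$ on $(-\infty,-z_1]$, at most $-2$ on $[z_1,\infty)$, and bounded in between. Thus $q_i(0)$ is of order one, and $r_i(0)$ is of order $m_i$. Writing $z_\pm=\max(\pm z,0)$ and using (C.4), we obtain
$$q_i(z)\le Ce^{-\kappa z_-/2-2z_+},\qquad r_i(z)\le Cm_ie^{z_+},\qquad\int r_i^2S\le Cm_i^2.\tag{C.5}$$
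These bounds justify the uses of dominated convergence below.

### C.3. Expansions

First, $\min_i\sigma_i\to\infty$. Suppose instead that some $\sigma_i$ stays bounded along a subsequence. Since $F_i(0)\to0$, we have $\mu_i\to-\infty$. For each $z$, it follows that
$$1-\beta_i(z)=e^z\,\mathbb E[Y_i^2e^{-e^zY_i}]\big/\mathbb E[Y_ie^{-e^zY_i}]\to0.$$
Then $\int\beta_iq_i\to1$ by (C.4) and (C.5), contradicting (C.3). So equality holds in (C.3) for every $i$.

Put $s_i=\sigma_i^{-2}=o(1)$ and $\alpha_i=-\mu_is_i$. Then
$$\eta_i(z)=\frac{e^{\alpha_iz-\alpha_i^2\sigma_i^2/2}}{\sigma_i\sqrt{2\pi}}\int e^{(1-\alpha_i)w-e^w-s_i(w-z)^2/2}\,dw.\tag{C.6}$$
Let $\mathbb E^z$ and $\operatorname{Var}^z$ refer to a variable $W$ whose density is proportional to this integrand. Differentiation and integration by parts give
$$\beta_i(z)=\alpha_i+s_i(\mathbb E^zW-z)=1-\mathbb E^ze^W,\qquad\beta_i'(z)=-s_i+s_i^2\operatorname{Var}^zW.$$
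In particular $-s_i\le\beta_i'\le0$. With (C.3) and (C.5), this shows that $\beta_i\to\rho$ locally uniformly. Hence $\Psi(z)\to e^{\rho z}$ and
$$q_i(z)\to q(z):=\rho e^{\rho z}\exp(-e^{\rho z})$$
locally uniformly. In particular, $\eta_i(0)=m_i(\rho+o(1))$.

The quantity $\mathbb E^0e^W$ is decreasing in $\alpha_i$. For a fixed value $\alpha<1$ of this parameter, it tends to $1-\alpha$ as $s_i\to0$. Since $\beta_i(0)\to\rho$, we get $\alpha_i\to\rho$.

So $\mathbb E^zW$ and $\operatorname{Var}^zW$ converge, locally uniformly, to the mean $c_1$ and variance $c_2$ of the logarithm of a Gamma$(1-\rho)$ variable. Let $\bar z=\int z\,q(z)\,dz$. By (C.1), $m_i=o(s_i)$, so (C.3) gives $\beta_i(0)=\rho+s_i(\bar z+o(1))$. Locally uniformly, therefore,
$$\beta_i(z)=\rho+s_i(\bar z-z+o(1)),\qquad\beta_i'(z)=-s_i+s_i^2(c_2+o(1)).\tag{C.7}$$
Also $\alpha_i=\rho+s_i(\bar z-c_1+o(1))$. Substituting this into (C.6) at $z=0$, we find a constant $c_3$, the same for all $i$, such that
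$$\log(1/m_i)=\tfrac12\rho^2\sigma_i^2+\log\sigma_i+c_3+o(1).\tag{C.8}$$

### C.4. Proof of (ii)

Let $R=L^*-L_0=\operatorname{Cov}(P)-\operatorname{Cov}(D)$. Its diagonal vanishes, and $R\mathbf 1=0$. Off the diagonal, $R_{ij}=\int r_ir_jS-\rho m_im_j$ by (C.2). So, by (C.5), every $y$ with $y\cdot m=0$ satisfies
$$y^\top Ry=\int\Big(\sum_iy_im_iq_i\Big)^2\frac1S+O\Big(\sum_im_i^2y_i^2\Big).\tag{C.9}$$
We may replace $q_i$ by $q_i-q_1$ in this formula. By the Cauchy–Schwarz inequality, the integral is at most
$$\Big(\sum_im_iy_i^2\Big)\max_i\int(q_i-q_1)^2/S.$$
The maximum tends to $0$ by dominated convergence, because $q_i^2/S=r_iq_i/m_i\le Ce^{z_+}q_i$. Since $\operatorname{Var}(y\cdot D)=\sum_im_iy_i^2/(1+\theta)$, statement (ii) follows.

### C.5. A direction with excess variance

Now let $m$ be $\delta$-uneven, and write $\omega=(\log n)^{-2}$. Set
$$I=\{i:m_i\ge(1+\delta)x\},\qquad J=\{j:n^{-2}\le m_j\le x\}.$$
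Their masses $m(I)$ and $m(J)$ are at least $\delta/2$ for large $n$. Let $k$ be a cell of largest mass in $J$.

For $i\in I\cup J$, we have $n^{-2}\le m_i\le n^{-\delta}$. By (C.8), $s_i$ is then of order $1/\log n$, and
$$\sigma_k^2-\sigma_i^2=(2\rho^{-2}+o(1))\big(\log(m_i/m_k)+o(1)\big).$$
Consequently,
$$s_i-s_k\ge c\,\omega\quad(i\in I),\qquad s_j-s_k\le o(\omega)\quad(j\in J).\tag{C.10}$$

For $i\in I\cup J$, let $\ell_i=\log(q_i/q_k)$, so that $\ell_i'=\beta_i-\beta_k+r_i-r_k$. On $[-1,1]$, both $r_i$ and $r_i'$ are $O(n^{-\delta})$. By (C.7), on this interval,
$$\ell_i=o(1),\qquad\ell_i'=O(|s_i-s_k|)+o(\sqrt\omega),\qquad\ell_i''=-(1+o(1))(s_i-s_k)+o(\omega).$$
It follows that
$$(q_i/q_k)''=e^{\ell_i}(\ell_i''+\ell_i'^2)=-(1+o(1))(s_i-s_k)+o(\omega).$$

Take
$$y=\frac\delta2\Big(\frac{\mathbf 1_I}{m(I)}-\frac{\mathbf 1_J}{m(J)}\Big)\in[-1,1]^n,\qquad\chi=\sum_iy_im_i\,\frac{q_i}{q_k}.$$
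Then $y\cdot m=0$, and (C.10) gives $\chi''\le-c\,\omega$ on $[-1,1]$. Taking second differences of step $1/2$, we deduce $\int_{-1}^1\chi^2\ge c\,\omega^2$. Since $q_k\ge c$ on $[-1,1]$ and $S\le1$, formula (C.9) yields, for large $n$,
$$y^\top Ry\ge c_4\,\omega^2\tag{C.11}$$
with a constant $c_4>0$.

### C.6. Proof of (iii)

Let $K\succeq0$ be arbitrary. Subtracting $(m\cdot X)\mathbf 1$ from its noise $X$ does not change $P_K$, so we may assume that $m\cdot X=0$. Let $\varepsilon$ be the smallest number such that
$$-\varepsilon L^*\preceq L(K)-L^*\preceq\varepsilon L^*.$$
The relative error of $P_K$ equals $\theta\varepsilon$. We must bound $\varepsilon$ from below, and may assume $\varepsilon\le1/2$.

Put $V=\sum_im_iK_{ii}$, so that $\langle L^*,K\rangle=\rho V$. By Lemma A.2, the Cauchy–Schwarz inequality and $\sum_im_i\log(1/m_i)\le\log n$,
$$\rho V/2\le\langle L(K),K\rangle\le\sqrt{2V\log n}.$$
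Hence $V\le C\log n$. Similarly, (C.1) gives $\langle L^*,K_0\rangle\le C\log n$.

Apply (C.9) to the random vector $X$ and discard the nonnegative integral. This gives $\langle R,K\rangle\ge-Cn^{-\delta}\log n$. Moreover $\langle R,K_0\rangle=0$, because $K_0$ is diagonal and the diagonal of $R$ vanishes. Therefore
$$\langle L(K)-L_0,\,K_0-K\rangle\le C(n^{-\delta}+\varepsilon)\log n.\tag{C.12}$$

Let $y$ be the vector of Section C.5 and let $t\ge0$. Lemma A.4 gives
$$\begin{aligned}
G(K_0)&\le G(K)+\tfrac12\langle L(K),K_0-K\rangle,\\
G(K)&\le G(K+t\,yy^\top)-\tfrac t2\,y^\top L(K)y+\tfrac{t^2}4,\\
G(K+t\,yy^\top)&\le G(K_0)+\tfrac12\langle L_0,K+t\,yy^\top-K_0\rangle .
\end{aligned}$$
Adding these three inequalities, we obtain
$$t\,y^\top(L(K)-L_0)\,y-\tfrac{t^2}2\le\langle L(K)-L_0,\,K_0-K\rangle.$$
Since $y^\top L^*y\le1$, (C.11) and (C.12) imply
$$t\,(c_4\omega^2-\varepsilon)-\tfrac{t^2}2\le C(n^{-\delta}+\varepsilon)\log n.$$
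If $\varepsilon\ge c_4\omega^2/2$, we are done. Otherwise, take $t=c_4\omega^2/2$ to get
$$c_4^2\,(\log n)^{-8}/8\le C(n^{-\delta}+\varepsilon)\log n.$$
So $\varepsilon\ge c(\log n)^{-9}$ for large $n$, uniformly in $K$. The sequence of vectors $m$ was arbitrary, so $n_0$ depends only on $\theta$ and $\delta$. ∎

## Appendix D. Proof of Corollary 4.1

(i) Given the knots, the CDF path is linear in the weights. Replace the weights by an independent twin, which exists by Theorem 3.2(i). The conditional first and second moments are unchanged, and hence so are the unconditional ones.

(ii) Suppose $a\le\varphi'\le A$. The spacings of the knots have the law of $E_j/\Sigma$, where the $E_j$ are independent standard exponential variables with sum $\Sigma$. Put $x=A/\Sigma$. Cells with $E_j\le1$ have mass at most $x$, and cells with $E_j\ge2A/a$ have mass at least $2x$.

By the law of large numbers, each of these two families has total mass bounded below by a positive constant, with probability tending to one. The largest mass is $O(\log n/n)$ in probability. So, for a fixed small $\delta$, the vector $m$ is $\delta$-uneven with probability tending to one, and Theorem 3.2(iii) applies.

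(iii) The identity is covered by Theorem 3.2(i). Otherwise, there are $0<x_0<x_1$ such that $\{\varphi'<x_0\}$ and $\{\varphi'>x_1\}$ both have positive $d\varphi$-measure. For almost every $t$, $n$ times the mass of the cell containing $t$ tends to $\varphi'(t)$. Also $\max_im_i=O(1/n)$. By Fatou's lemma, $m$ is $\delta$-uneven for large $n$, with $x=x_0/n$ and a fixed small $\delta$. Theorem 3.2(iii) applies again. ∎
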